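# Dynamic Regret of Adversarial Linear MDPs with Logarithmic Dependence on the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear MDPs with an unknown transition and adversarial losses, which are revealed in full after each episode and need not be linear. For $K$ episodes of length $H$, feature dimension $d$, $S$ states and comparator path length $\bar P_K$, Li, Zhao, and Zhou (2024a) proved an $\widetilde O(dHS\sqrt K+\sqrt{HK(H+\bar P_K)})$ dynamic regret bound and asked whether the factor $S$ can be removed. We show that it can when the adversary is oblivious. Without knowing $\bar P_K$, our algorithm has dynamic regret $\widetilde O(dH^2\sqrt K+\sqrt{HK\bar P_K}+d^2H^4)$, where $S$ enters only through logarithms. The cost of non-stationarity is free of $d$ and optimal in $H$, $K$ and $\bar P_K$. The cost of exploration is optimal in $d$ and $K$, and within $\sqrt H$ of the known lower bound. Against an adaptive adversary, the same framework reduces the factor $S$ in the leading term to $\sqrt S$.

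## Introduction

In an adversarial Markov decision process (MDP), the dynamics stay fixed while the loss function changes arbitrarily between episodes (Even-Dar, Kakade, and Mansour 2009). Most guarantees for this model compare the learner with a single policy. That benchmark is weak when the losses drift, since every fixed policy may then do badly. *Dynamic regret* allows the benchmark to move:

$$\text{D-Reg}_K=\sum_{k=1}^K L_k(\pi_k)-\sum_{k=1}^K L_k(\pi_k^c).$$

Here $L_k(\pi)$ is the expected loss of $\pi$ in episode $k$, and $\pi^c_1,\dots,\pi^c_K$ are arbitrary compared policies. Bounds are expressed through the path length $\bar P_K$ of their occupancy measures, which the learner does not know.

Li, Zhao, and Zhou (2024a) split this regret into an adaptation error and an exploration error. For linear MDPs with arbitrary losses, their Theorem 4 gives

$$\widetilde O\big(dHS\sqrt K+\sqrt{HK(H+\bar P_K)}\big).\tag{1}$$

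The second term is optimal. The first makes the bound vacuous unless $K\ge d^2S^2$, which excludes the large state spaces that motivate function approximation. The same authors later removed $S$ for linear *mixture* MDPs (Li, Zhao, and Zhou 2024b). Their method estimates the $d$ unknown parameters of each layer. It does not transfer to linear MDPs, which have $d$ unknown parameters for every state.

In this work we treat linear MDPs. For losses fixed in advance, we obtain

$$\widetilde O\big(dH^2\sqrt K+\sqrt{HK\bar P_K}+d^2H^4\big).\tag{2}$$

The factor $S$ in (1) is replaced by $H\le S$, and the adaptation term keeps its optimal form. When $\bar P_K\ge d^2H^3$ and $K\ge d^2H^4$, bound (2) is minimax optimal in all parameters up to logarithms.

The difficulty is that a linear MDP can be estimated cheaply only along a small class of value functions, whereas algorithms that track a moving comparator produce value functions that depend on their whole history. Our solution has three parts.

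1. We use a form of fixed share whose weights depend on only $O(\log K)$ sums of past losses.
2. We connect consecutive layers through $d$-dimensional dual variables chosen *before* the episode. Each local learner is then surprised by a loss of size $1$ rather than $H$, which preserves the optimal adaptation term.
3. We replace the usual bonus, which has $d^2$ parameters, by many bonuses with $\widetilde O(d)$ parameters each. The comparator needs only one of them per layer at a time. The played policy mixes all of them and may be complicated, so we control its evaluation error by learning a model online, without uniform convergence.

After reviewing related work and the setup, we present the framework and apply it to linear MDPs. All proofs are in the appendix.

## Related Work

**RL with Adversarial Losses.** For tabular MDPs with an unknown transition, the optimal dependence of static regret on $S$ was obtained by Tiapkin, Chzhen, and Stoltz (2025), and the full minimax rate by Li and Tsuchiya (2026) and Zhang (2026). For linear MDPs with full information, Zhong and Zhang (2023) allow arbitrary losses and obtain a $K^{3/4}$ rate. With linear losses, Sherman et al. (2024) reach $\sqrt K$, and Cassel and Rosenberg (2024) obtain a leading term of $\widetilde O(d^{3/2}H^2\sqrt K)$. Efficient $\sqrt K$ bounds under bandit feedback appear in Liu, Wei, and Zhou (2026) and Kulkarni et al. (2026). All of these results concern static regret.

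**Non-stationary RL.** Another line of work lets the environment drift and charges for its total variation (e.g., Wei and Luo 2021). For adversarial losses this variation can be linear in $K$ even when the comparator never moves.

**Dynamic Regret.** Zhao, Li, and Zhou (2022) obtained the adaptation term of (1) for a known transition, using the step-size ensemble of Zhang, Lu, and Zhou (2018). For an unknown transition, the restart methods of Fei et al. (2020) and Zhong et al. (2021) need to know the non-stationarity and have suboptimal rates in $K$. The closest results to ours are those of Li, Zhao, and Zhou (2024a,b). The later paper gives $\widetilde O(d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)})$ for linear mixture MDPs. We know of no earlier bound for linear MDPs that has this adaptation term and avoids a polynomial dependence on $S$. Borrowed techniques are credited where they are used.

## Problem Setup

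**Episodic Adversarial MDPs.** There are $A$ actions and $S$ states. The states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}=\{s_{H+1}\}$, and the transition $\mathbb P$ leads from each layer to the next. Write $z=(s,a)$, $\mathcal Z_h=\mathcal S_h\times\mathcal A$, $\mathcal Z=\bigcup_{h=1}^H\mathcal Z_h$, $T=HK$, and $[\mathbb Pf](z)=\sum_{s'}\mathbb P(s'|z)f(s')$. We assume $K\ge2$.

In episode $k$ the learner plays $\pi_k$, visits $z_{k,1},\dots,z_{k,H}$, and then sees the whole loss function $\ell_k:\mathcal Z\to[0,1]$. The adversary is *oblivious* if the losses and compared policies are fixed before play; they may depend on $\mathbb P$ and on each other. It is *adaptive* if $\ell_k$ may depend on earlier episodes and the compared policies may be chosen afterwards.

**Definition 1 (Linear MDPs).** There are known features $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|_2\le1$. A transition kernel is *linear* if it equals $\phi(z)^\top\mu(s')$ for all $z\in\mathcal Z_h$, $s'\in\mathcal S_{h+1}$ and $h\in[H]$. Write $\mu_h[f]=\sum_{s'\in\mathcal S_{h+1}}\mu(s')f(s')$. The true kernel is linear, with a parameter $\mu^*$ satisfying $\|\mu^*_h[f]\|_2\le B\|f\|_\infty$ for a known $B\ge1$.

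We always take $\mu(s')$ in the span of the features of the preceding layer, so a linear kernel determines its parameter.

**Occupancy Measure.** Let $q^\pi(z)$ be the probability that $\pi$ visits $z$ under $\mathbb P$, so that $L_k(\pi)=\langle q^\pi,\ell_k\rangle$. All value functions below vanish at $s_{H+1}$. For such a function $f$,

$$\sum_{z=(s,a)\in\mathcal Z}q^\pi(z)\big(f(s)-[\mathbb Pf](z)\big)=f(s_1).\tag{3}$$

**Dynamic Regret.** Put $q_k=q^{\pi_k}$, $q_k^c=q^{\pi_k^c}$ and $\bar P_K=\sum_{k=2}^K\|q_k^c-q^c_{k-1}\|_1$. The failure probability is $\zeta\in(0,1)$, and $\widetilde O$ hides logarithms of $S,A,d,B,T$ and $1/\zeta$.

## A General Framework

**Transition Estimation.** The estimation step divides the episodes into $M$ consecutive *epochs*. At the start of each epoch it supplies

- a contraction $\chi:\mathcal Z\to[0,1]$, which damps poorly explored pairs as in Cassel and Rosenberg (2024);
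- bonuses $b^1,\dots,b^N:\mathcal Z\to[0,2]$, indexed by *labels* $j\in[N]$.

After episode $k$ it supplies, for each layer $h$, a closed convex set $\mathcal P_{k,h}$ of linear kernels. We suppress the epoch in the notation and define

$$\bar b=\max_jb^j,\qquad \mathrm{cost}=\chi\bar b+3H(1-\chi).$$

**Dyadic Share.** Fix a step size $\eta\in(0,1]$. For a distribution $x$ on a finite set $\mathcal X$ and $g\in\mathbb R^{\mathcal X}$, let

$$\mathrm{smin}_x(g)=-\frac1\eta\log\sum_ax(a)e^{-\eta g(a)},$$

and let $\mathrm{tilt}_x(g)$ be the distribution proportional to $xe^{-\eta g}$. The function $\mathrm{smin}_x$ is concave and nondecreasing, vanishes at $0$, and has gradient $\mathrm{tilt}_x$. Hence

$$\langle\mathrm{tilt}_x(g),g\rangle\le\mathrm{smin}_x(g)\le\max_a g(a).\tag{4}$$

Given losses $g_1,g_2,\dots$, define the matrices

$$\mathsf E_I=\mathrm{diag}\big(e^{-\eta\sum_{t\in I}g_t}\big),\qquad \Sigma=\mathrm{Id}+\frac{\mathbf 1\mathbf 1^\top}{K|\mathcal X|}.$$

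Split $\{1,\dots,t\}$ into consecutive *blocks* $I_1,\dots,I_r$ whose lengths are the powers of two in the binary expansion of $t$, in decreasing order. Set

$$x_0=\mathbf 1,\qquad x_t=\Sigma\mathsf E_{I_r}\cdots\Sigma\mathsf E_{I_1}\mathbf 1.$$

The prior of *dyadic share* in round $t$ is $\bar x_t=x_{t-1}/\|x_{t-1}\|_1$. This is fixed share (Herbster and Warmuth 1998) with sharing kept only at block ends. Dyadic pruning of switching times has been used to save computation (György, Linder, and Lugosi 2012). Here it serves to reduce covering numbers.

Let $\Gamma=2\log_2(2K)\log(eKSAN)$.

**Lemma 1.** *Run dyadic share for at most $K$ rounds with $|\mathcal X|\le SAN$. Let $g_t=m_t+l_t$, where $m_t$ is arbitrary and $l_t\in[0,1]^{\mathcal X}$, and put $v_t=\mathrm{smin}_{\bar x_t}(m_t)+\langle\mathrm{tilt}_{\bar x_t}(m_t),l_t\rangle$. For all nonnegative vectors $u_t$, with $u_0=0$,*

$$\sum_{t,a}u_t(a)\big(v_t-g_t(a)\big)\le\frac\eta8\sum_t\|u_t\|_1+\frac\Gamma\eta\sum_t\|(u_t-u_{t-1})_+\|_1 .$$

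**Policy Update.** We describe one base-learner, with step size $\eta$. It uses the current model $\mathbb P_k$, which is a linear kernel.

Add a root $\mathcal Z_0=\{z_0\}$ that moves to $s_1$ under every kernel, and set $\chi(z_0)=1$. Let $\mathcal W$ be the polytope of functions $w$ such that $w(z_0)=0$ and, for some vectors $w_1,\dots,w_H\in\mathbb R^d$,

$$w(z)=\phi(z)^\top w_h\in[0,3(H-h)]\qquad\text{for all }z\in\mathcal Z_h .$$

The base-learner runs two families of copies of dyadic share, all restarted in each epoch:

- for each nonterminal state $s$ and label $j$, a copy on $\mathcal A$, with prior $\bar\pi_k^j(s)$;
- for each $h=0,\dots,H-1$, a copy on $\mathcal Z_h\times[N]$, with prior $\bar p_{k,h}$.

For $w\in\mathcal W$ define

$$m^{w,j}=\chi\,(w+2-b^j),\qquad U^{w,j}(s)=\mathrm{smin}_{\bar\pi^j_k(s)}\big(m^{w,j}(s,\cdot)\big),$$

$$r^w(z,j)=\chi(z)\big([\mathbb P_kU^{w,j}](z)-w(z)\big).$$

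Before the episode, the base-learner solves the concave program

$$w_k\in\arg\max_{w\in\mathcal W}\ \sum_{h=0}^{H-1}\mathrm{smin}_{\bar p_{k,h}}(r^w).\tag{5}$$

This objective adapts the feature-matching dual of Bas-Serrano et al. (2021), which Neu and Olkhovskaya (2021) used for adversarial linear MDPs with a known transition.

Let $\pi^j_k(\cdot|s)=\mathrm{tilt}_{\bar\pi^j_k(s)}(m^{w_k,j}(s,\cdot))$ and $p_{k,h}=\mathrm{tilt}_{\bar p_{k,h}}(r^{w_k})$. For $s\in\mathcal S_h$, the proposed policy $\tilde\pi_k$ is given by

$$y_k(s,a,j)=\pi_k^j(a|s)\sum_{z\in\mathcal Z_{h-1}}p_{k,h-1}(z,j)\,\chi(z)\,\mathbb P_k(s|z),\qquad \tilde\pi_k(a|s)\propto\sum_jy_k(s,a,j).\tag{6}$$

It is uniform at states where all these weights vanish. After seeing $\ell_k$, the base-learner computes

$$\begin{aligned}Q_k^j&=m^{w_k,j}+\chi\ell_k,\\ V_k^j(s)&=U^{w_k,j}(s)+\big\langle\pi_k^j(\cdot|s),(\chi\ell_k)(s,\cdot)\big\rangle,\\ R_k(z,j)&=\chi(z)\big([\mathbb P_kV_k^j](z)-w_k(z)\big).\end{aligned}\tag{7}$$

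It gives the losses $Q_k^j(s,\cdot)$ to the first family and $R_k$ to the second. Finally, it scores its proposal by the backward recursion

$$W_k(s)=\sum_a\tilde\pi_k(a|s)\,\big[\chi\,(\ell_k+2-\bar b+\mathbb P_kW_k)\big](s,a).\tag{8}$$

On $\mathcal S_h$, both $V^j_k$ and $W_k$ lie in $[0,3(H-h+1)]$.

As in Li, Zhao, and Zhou (2024a), we run one base-learner for each step size in a pool and combine them by Hedge. A second subscript $i$ indicates the base-learner.

**Model Update.** By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho_h$ on $\mathcal Z_h$ such that

$$(\phi(z)^\top v)^2\le d\sum_{z'}\rho_h(z')(\phi(z')^\top v)^2\qquad\text{for all }z\in\mathcal Z_h,\ v\in\mathbb R^d.$$

Let $D_h(\mathbb P'\|\mathbb P'')=\sum_z\rho_h(z)\,\mathrm{KL}(\mathbb P'(\cdot|z)\|\mathbb P''(\cdot|z))$ and $\gamma=\sqrt{\log S/(18dH^2K)}$. If base-learner $i_k$ was played, layer $h$ of $\mathbb P_{k+1}$ is

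$$\arg\min_{\mathbb P'\in\mathcal P_{k,h}}\ D_h(\mathbb P'\|\mathbb P_k)-\gamma\,[\mathbb P'W_{k,i_k}](z_{k,h}).\tag{9}$$

The layer is left unchanged if no feasible point has a finite objective. The linear term pushes the model to be pessimistic about the policy just played. Fitting only the values that were queried is in the spirit of value-targeted regression (Ayoub et al. 2020) and of multiplicative weights for query release (Hardt and Rothblum 2010).

> **Algorithm 1: Overall framework**
>
> Use the step sizes $\eta_i=2^{-i}$ for $0\le i\le\lceil\log_2K\rceil$. Let $\mathbb P_1(\cdot|z)$ be uniform on the next layer. For $k=1,\dots,K$:
> 1. If an epoch begins, receive $\chi,b^1,\dots,b^N$ and restart every copy of dyadic share.
> 2. Compute each $\tilde\pi_{k,i}$ by (5) and (6).
> 3. Draw $i_k$ from Hedge and play $\pi_k=\tilde\pi_{k,i_k}$.
> 4. Observe $\ell_k$ and update all base-learners by (7).
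> 5. Give the losses $W_{k,i}(s_1)$ to Hedge, tuned for $K$ rounds and range $[0,3H]$.
> 6. Receive the sets $\mathcal P_{k,h}$ and update the model by (9).

The kernel $\mathbb P_1$ is linear because $\phi(z)^\top\mu_h^*[\mathbf 1]=1$.

In the analysis, the comparator chooses a label $j_{k,h}$ for every episode and layer. Let $J$ count the pairs $(k,h)$ for which $k-1$ and $k$ lie in the same epoch and $j_{k,h}\ne j_{k-1,h}$. Define

$$\mathrm{Err}_{k,i}(\mathbb P')=\sum_{h=1}^H\sum_{z\in\mathcal Z_h}q_k^c(z)\chi(z)\Big(\big[(\mathbb P'-\mathbb P)V_{k,i}^{j_{k,h+1}}\big](z)-b^{j_{k,h}}(z)\Big).$$

The label $j_{k,H+1}$ plays no role, since all values vanish at $s_{H+1}$.

**Lemma 2.** *For every base-learner $i$ and all compared policies and labels,*

$$\sum_k\big(W_{k,i}(s_1)-2H-L_k(\pi_k^c)\big)\le\frac{\eta_iT}4+\frac{2\Gamma(MH+\bar P_K+J)}{\eta_i}+\sum_k\mathrm{Err}_{k,i}(\mathbb P_k).$$

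**Lemma 3.** *Suppose that layer $h$ of $\mathbb P$ lies in $\mathcal P_{k,h}$ for all $k$. Let $\delta_{k,h}=\max_{z\in\mathcal Z_h}\|\mathbb P_{k+1}(\cdot|z)-\mathbb P_k(\cdot|z)\|_1$. Then*

$$\sum_k\Big(\big[(\mathbb P-\mathbb P_k)W_{k,i_k}\big](z_{k,h})+3H\delta_{k,h}\Big)\le9H\sqrt{dK\log S}.$$

These two lemmas give the guarantee of the framework.

**Theorem 1.** *Against either type of adversary, the following holds with probability at least $1-\zeta/4$. If every set $\mathcal P_{k,h}$ contains layer $h$ of $\mathbb P$, then for all compared policies and labels,*

$$\begin{aligned}\text{D-Reg}_K\le{}&\max_i\Big(\sum_k\mathrm{Err}_{k,i}(\mathbb P_{k+1})\Big)_++\sum_{k,h}\mathrm{cost}(z_{k,h})\\&+5\sqrt{\Gamma T(MH+\bar P_K+J)}+O\Big(H^2\sqrt{K\big(d\log S+\log(K/\zeta)\big)}\Big).\end{aligned}$$

**Remark 1.** Theorem 1 of Li, Zhao, and Zhou (2024a) charges the $\ell_1$ distance between estimated and true occupancy measures, which is where their factor $S$ arises. Here the confidence sets need to be accurate only on the functions $V^j_{k,i}$.

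## The Linear MDP Case

We first specify the estimation step against an oblivious adversary. For sufficiently large absolute constants $C_0$ and $C_1$, set

$$N=\lceil C_0SAT/\zeta\rceil,\qquad\iota=\log N,\qquad\kappa=\log(dBT\iota/\zeta),\qquad n=\lceil\log_2(10KT/\zeta)\rceil,$$

$$\beta=C_1H\sqrt d\,\kappa,\qquad\tau=\min\big\{\tfrac12,\ \iota\beta\sqrt{d\kappa/K}\big\}.$$

Thus $\iota$ is logarithmic in $SA$, while $\kappa$ is only doubly logarithmic in $SA$.

Let $\Lambda_{k,h}=B^{-2}I+\sum_{t<k}\phi(z_{t,h})\phi(z_{t,h})^\top$. An epoch that starts in episode $k_0$ uses

$$\Lambda_h=\Lambda_{k_0,h},\qquad\hat\mu_h[f]=\Lambda_h^{-1}\sum_{t<k_0}\phi(z_{t,h})f(s_{t,h+1}),\qquad e(z)=\beta\|\phi(z)\|_{\Lambda_h^{-1}}\quad(z\in\mathcal Z_h).$$

> **Algorithm 2: Transition estimation for linear MDPs**
>
> 1. Start an epoch at $k=1$ and whenever $\det\Lambda_{k,h}>2\det\Lambda_h$ for some $h$.
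> 2. At the start of an epoch, draw $\omega_h^1,\dots,\omega_h^n,\xi_h^1,\dots,\xi_h^N$ independently from $\mathcal N(0,\beta^2\Lambda_h^{-1})$ for each $h$. For $z\in\mathcal Z_h$, set
> $$\hat e(z)=2\max_{l\le n}|\phi(z)^\top\omega_h^l|,\qquad\chi(z)=\min\{1,(2-\hat e(z))_+\},$$
> $$b^j(z)=\min\big\{2,\ |\phi(z)^\top\xi_h^j|/\sqrt\iota+2(\hat e(z)-\tau)_+\big\}.$$
> 3. After episode $k$, let $\mathcal P_{k,h}$ consist of the linear kernels whose parameter satisfies
> $$\big\|\mu_h[V_{k,i}^j]-\hat\mu_h[V_{k,i}^j]\big\|_{\Lambda_h}\le\beta/2\qquad\text{for all }i,j.$$

The second term of $b^j$ covers pairs of large uncertainty one at a time. The first covers the remaining pairs together, through their mean feature

$$\bar\phi_h(q)=\sum_{z\in\mathcal Z_h:\ e(z)\le2\tau}q(z)\chi(z)\phi(z).$$

Optimism for a mean feature follows Zanette et al. (2020), and taking the best of several Gaussian perturbations follows Ishfaq et al. (2021). The threshold $\tau$ ensures that the comparator rarely has to change its label.

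**Lemma 4.** *With probability at least $1-\zeta/4$, all of the following hold.*

*(a) In every epoch, each vector $v$ drawn for layer $h$ satisfies $|\phi(z)^\top v|\le2\sqrt\iota\,e(z)$ for all $z\in\mathcal Z_h$.*

*(b) $\sum_k\sum_zq_k^c(z)\mathbf 1\{\hat e(z)<e(z)\}\le1$, where each episode uses the functions of its own epoch.*

*(c) For every epoch, $k$ and $h$, some label $j$ satisfies $\bar\phi_h(q_k^c)^\top\xi_h^j\ge\sqrt\iota\,\beta\,\|\bar\phi_h(q_k^c)\|_{\Lambda_h^{-1}}$.*

The next lemma shows that a confidence radius of order $H\sqrt d$ suffices.

**Lemma 5.** *Outside an event of probability $\zeta/4$, property (a) implies that every $\mathcal P_{k,h}$ contains layer $h$ of $\mathbb P$.*

It remains to bound the first two terms of Theorem 1.

**Lemma 6.** *On the events of Lemmas 4 and 5, there are labels with $J\le\iota\bar P_K$ such that $\sum_k\mathrm{Err}_{k,i}(\mathbb P_{k+1})\le6\tau T/\iota+3H$ for all $i$.*

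**Lemma 7.** *We have $M=O(dH\kappa)$. Under property (a),*

$$\sum_{k,h}\mathrm{cost}(z_{k,h})=O\big(\beta H\sqrt{d\kappa K}+\iota\beta^2dH\kappa\,(1/\tau+H)\big).$$

Substituting these lemmas into Theorem 1 gives our main result.

**Theorem 2.** *Against an oblivious adversary, Algorithm 1 with Algorithm 2 satisfies, with probability at least $1-\zeta$,*

$$\text{D-Reg}_K=O\Big(\kappa^{3/2}H^2\sqrt{d(d+\iota)K}+\iota\sqrt{\kappa HK\bar P_K}+\iota\kappa^3d^2H^4\Big).$$

**Remark 2.** The bound can be made simultaneous over all compared policies. For each integer $u\in[0,2T]$, fix a sequence of least total loss among those with $\bar P_K\le u$. Run the algorithm with $\zeta/(2T+1)$ and take a union bound. The result holds for every sequence, with $\lceil\bar P_K\rceil$ in place of $\bar P_K$.

**Remark 3.** For every budget $u\in[0,2T]$ on $\bar P_K$, Theorem 5 of Li, Zhao, and Zhou (2024a) gives the lower bound $\Omega(dH\sqrt K+\sqrt{HK(H+u)})$. Our adaptation term is therefore optimal up to logarithms, although it carries more logarithmic factors than theirs. It dominates (2) when $\bar P_K\ge d^2H^3$ and $K\ge d^2H^4$.

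**Remark 4.** For large $K$, even static regret is $\Omega(d\sqrt{H^3K})$ (Zhou, Gu, and Szepesvári 2021). That construction has $2^{\Theta(d)}$ actions, so a hidden factor $\sqrt{\log A}$ in our first term would conceal a loss of $\sqrt d$. In Theorem 2, $\iota$ is only added to $d$ in that term. Its linear dependence on $d$ is thus optimal on the hard instances themselves, and the remaining gap is $\sqrt H$.

Bound (1) is stated without an obliviousness assumption. Our framework also improves its leading term in that generality.

**Theorem 3.** *Let $d_\star=dH^3(dH+S)$. There is an estimation step with which, against an adaptive adversary and with probability at least $1-\zeta$, Algorithm 1 satisfies*

$$\text{D-Reg}_K=\widetilde O\big(\sqrt{d_\star K}+\sqrt{HK\bar P_K}+d_\star\big)$$

*simultaneously for all compared policies.*

**Remark 5.** The first term grows as $\sqrt S$. Since $H\le S$, it never exceeds $\sqrt2\,dHS\sqrt K$.

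## Conclusion and Future Work

For linear MDPs with arbitrary oblivious losses, dynamic regret needs only a logarithmic dependence on the number of states. Up to logarithms, the price of a moving comparator is the same as with a known transition.

Several questions remain. The exploration term is $\sqrt H$ above the lower bound, and the additive term $d^2H^4$ dominates it when $K<d^2H^4$. Also, each episode requires $O(H+\log K)$ convex programs, which we assume are solved exactly and whose size is polynomial in $S,A,d,T$ and $1/\zeta$. It would be valuable to obtain (2) with a running time independent of $S$.

## Appendix: Proofs

### Proof of Lemma 1

Put $\lambda_t=\mathrm{smin}_{\bar x_t}(g_t)$. The blocks of $t$ arise from the blocks of $t-1$ and the singleton $\{t\}$ by merging the last few. So $x_t$ is the product $\Sigma\mathsf E_{\{t\}}x_{t-1}$ with some factors $\Sigma$ deleted. All matrices are nonnegative and $\Sigma\ge\mathrm{Id}$ entrywise. Hence $x_t\le\Sigma\mathsf E_{\{t\}}x_{t-1}$, and

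$$\|x_t\|_1\le(1+1/K)\,e^{-\eta\lambda_t}\|x_{t-1}\|_1.$$

Let $I=(t_0,t_1]$ be dyadic, meaning that its length is a power of two dividing $t_0$. The blocks of $t_1-1$ begin with those of $t_0$, so $\mathsf E_{\{t_1\}}x_{t_1-1}\ge\mathsf E_Ix_{t_0}$. Also $x_{t_0}(a)\ge\|x_{t_0}\|_1/((K+1)|\mathcal X|)$ for every $a$. Therefore

$$\frac{e^{-\eta\sum_{t\in I}g_t(a)}}{(K+1)|\mathcal X|}\le\frac{\|\mathsf E_{\{t_1\}}x_{t_1-1}\|_1}{\|x_{t_0}\|_1}\le(1+1/K)^{|I|-1}e^{-\eta\sum_{t\in I}\lambda_t}.$$

This gives $\eta\sum_{t\in I}(\lambda_t-g_t(a))\le\log(eK|\mathcal X|)$. Every interval in $[K]$ is a disjoint union of at most $2\log_2(2K)$ dyadic intervals. So $\sum_{t\in I}(\lambda_t-g_t(a))\le\Gamma/\eta$ on every interval $I$.

We pass to weights as in Luo and Schapire (2015). For $\theta>0$, the set $\{t:u_t(a)>\theta\}$ is a disjoint union of intervals, one for each $t$ with $u_{t-1}(a)\le\theta<u_t(a)$. Integrating over $\theta$ gives

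$$\sum_tu_t(a)\big(\lambda_t-g_t(a)\big)\le\frac\Gamma\eta\sum_t\big(u_t(a)-u_{t-1}(a)\big)_+.$$

Finally, with $x'=\mathrm{tilt}_{\bar x_t}(m_t)$, Hoeffding's lemma gives $\lambda_t=\mathrm{smin}_{\bar x_t}(m_t)+\mathrm{smin}_{x'}(l_t)\ge v_t-\eta/8$. Summing over $a$ finishes the proof. ∎

### Proof of Lemma 2

Drop the index $i$, and define

$$Y_{k,h}=\mathrm{smin}_{\bar p_{k,h}}(r^{w_k})+\langle p_{k,h},R_k-r^{w_k}\rangle.$$

*Step 1: the score is at most $\sum_hY_{k,h}$.* View $p_k$ and $y_k$ as functions on $(\mathcal Z_0\cup\mathcal Z)\times[N]$, with $p_k=0$ on layer $H$ and $y_k=0$ at $z_0$. By the chain rule, the differential of the objective (5) at $w_k$ is the linear functional

$$G(w)=\sum_{z,j}\big(y_k(z,j)-p_k(z,j)\big)\chi(z)w(z).$$

First-order optimality gives $G(w_k)\ge G(w)$ for all $w\in\mathcal W$. By (4), we have $Y_{k,h}\ge\langle p_{k,h},R_k\rangle$ and $V_k^j(s)\ge\langle\pi_k^j(\cdot|s),Q_k^j(s,\cdot)\rangle$. Using also $b^j\le\bar b$,

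$$\sum_{h=0}^{H-1}Y_{k,h}\ge\sum_{z,j}y_k(z,j)\big[\chi(\ell_k+2-\bar b)\big](z)+G(w_k).$$

Let $w'=\mathbb P_kW_k$ on $\mathcal Z$ and $w'(z_0)=0$. Then $w'\in\mathcal W$, because $\mathbb P_k$ is a linear kernel. Replace $G(w_k)$ by $G(w')$, which can only decrease the right side. By (6) and (8), it becomes

$$\sum_{s,a,j}y_k(s,a,j)W_k(s)-\sum_{z\ne z_0,\,j}p_k(z,j)\chi(z)[\mathbb P_kW_k](z).$$

By the definition of $y_k$, the first sum equals the second with $z_0$ included. Hence $\sum_hY_{k,h}\ge W_k(s_1)$.

*Step 2: comparison with $\pi_k^c$.* On layer $h$ write $V=V_k^{j_{k,h}}$, $Q=Q_k^{j_{k,h}}$, $b=b^{j_{k,h}}$ and $R=R_k(\cdot,j_{k,h+1})$. Then $R=0$ on $\mathcal Z_H$ and $R(z_0)=V(s_1)$. Since $\chi\le1$ and $V\ge0$, on $\mathcal Z$ we have

$$Q+R=\chi(\ell_k+2-b+\mathbb P_kV)\le\ell_k+2+\mathbb PV+\chi\big((\mathbb P_k-\mathbb P)V-b\big).$$

Sum this against $q_k^c$, apply (3), and use Step 1. With $q_k^c(z_0)=1$, we get

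$$\begin{aligned}W_k(s_1)-2H-L_k(\pi_k^c)\le\mathrm{Err}_k(\mathbb P_k)&+\sum_{z=(s,a)\in\mathcal Z}q_k^c(z)\big(V(s)-Q(z)\big)\\&+\sum_{h=0}^{H-1}\sum_{z\in\mathcal Z_h}q_k^c(z)\big(Y_{k,h}-R(z)\big).\end{aligned}$$

*Step 3: summation over episodes.* Apply Lemma 1 to every copy of dyadic share in every epoch.

- For the copy at $(s,j)$ with $s\in\mathcal S_h$, take $l_k=(\chi\ell_k)(s,\cdot)$ and $u_k(a)=q_k^c(s,a)\mathbf 1\{j=j_{k,h}\}$.
- For the copy at layer $h$, take $l_k=R_k-r^{w_k}$, which lies in $[0,1]$, and $u_k(z,j)=q_k^c(z)\mathbf 1\{j=j_{k,h+1}\}$.

In each family the weights have total mass $T$. The positive increments in one layer sum to at most $1$ at an epoch start or a label change. Otherwise they are bounded by the $\ell_1$ movement of $q_k^c$ in that layer. So each family contributes at most $\eta T/8+\Gamma(MH+\bar P_K+J)/\eta$. ∎

### Proof of Lemma 3

Write $W=W_{k,i_k}$, $\delta=\delta_{k,h}$ and $\Delta_k=D_h(\mathbb P\|\mathbb P_k)$, so that $\Delta_1\le\log S$. The objective (9) has a nonnegative one-sided derivative at $\mathbb P_{k+1}$ in the direction of $\mathbb P$. This reads

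$$\gamma\big[(\mathbb P-\mathbb P_{k+1})W\big](z_{k,h})\le\Delta_k-\Delta_{k+1}-D_h(\mathbb P_{k+1}\|\mathbb P_k).$$

By induction every $\Delta_k$ is finite, since $\Delta_{k+1}=\infty$ would make that derivative $-\infty$.

For $\|f\|_\infty\le1$, the function $(\mathbb P_{k+1}-\mathbb P_k)f$ is linear in $\phi$ on $\mathcal Z_h$. The choice of $\rho_h$ and Pinsker's inequality therefore give $\delta^2\le2d\,D_h(\mathbb P_{k+1}\|\mathbb P_k)$. Since $\|W\|_\infty\le3H$, the $k$-th summand in the lemma is at most

$$\frac{\Delta_k-\Delta_{k+1}}\gamma+6H\delta-\frac{\delta^2}{2d\gamma}\le\frac{\Delta_k-\Delta_{k+1}}\gamma+18dH^2\gamma.$$

Sum over $k$ and substitute $\gamma$. ∎

### Proof of Theorem 1

Let $W=W_{k,i_k}$. By (3) and (8),

$$\begin{aligned}L_k(\pi_k)+2H-W(s_1)&=\big\langle q_k,\ (\mathbb P-\mathbb P_k)W+\chi\bar b+(1-\chi)(\ell_k+2+\mathbb P_kW)\big\rangle\\&\le\big\langle q_k,\ (\mathbb P-\mathbb P_k)W+\mathrm{cost}\big\rangle.\end{aligned}$$

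The last function is bounded by $6H$ in absolute value and is determined by the past, $\ell_k$ and $i_k$. By Azuma's inequality, we may replace its $q_k$-average by its sum along the trajectory, at a total price of $O(H^2\sqrt{K\log(8/\zeta)})$.

The scores $W_{k,i}(s_1)$ do not depend on $i_k$. Hedge's regret bound and Azuma's inequality thus give, for every $i$,

$$\sum_kW_{k,i_k}(s_1)\le\sum_kW_{k,i}(s_1)+O\big(H\sqrt{K\log(K/\zeta)}\big).$$

Each of these two applications fails with probability at most $\zeta/8$, and neither involves the comparator.

Next, $\mathrm{Err}_{k,i}(\mathbb P_k)\le\mathrm{Err}_{k,i}(\mathbb P_{k+1})+3H\sum_h\delta_{k,h}$. Apply Lemma 2, and apply Lemma 3 to each layer. With $X=\Gamma(MH+\bar P_K+J)$, this proves the theorem with $\eta_iT/4+2X/\eta_i$ in place of $5\sqrt{XT}$, for any $i$.

If $X\le T$, then $\sqrt{X/T}\in[K^{-1/2},1]$. The pool contains some $\eta_i\in[\frac12\sqrt{X/T},\sqrt{X/T}]$, for which this expression is at most $5\sqrt{XT}$. If $X>T$, the claim follows from $\text{D-Reg}_K\le T$. ∎

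### Proof of Lemma 4

There are at most $K$ epochs. Given the history at the start of an epoch, each drawn vector $v$ has $\phi(z)^\top v\sim\mathcal N(0,e(z)^2)$.

(a) Each inequality fails with probability at most $2\exp(-2\iota)=2N^{-2}$. There are at most $2KSAN$ of them, so the total failure probability is at most $4\zeta/C_0$.

(b) A standard Gaussian has modulus below $1/2$ with probability less than $1/2$. So $\Pr[\hat e(z)<e(z)]\le2^{-n}$. For one epoch's functions $e$ and $\hat e$, extend the sum in (b) over all $k\in[K]$. Since the $q_k^c$ are deterministic, this extended sum has conditional mean at most $T2^{-n}$. The sum in (b) is at most the total of the extended sums, so its mean is at most $KT2^{-n}\le\zeta/10$. Apply Markov's inequality.

(c) Condition also on the vectors $\omega_h^l$, which fixes $\bar\phi_h(q_k^c)$. A standard Gaussian exceeds $\sqrt\iota$ with probability at least $1/(6\sqrt{\iota N})$. So all $N$ labels fail with probability at most $\exp(-\sqrt{N/\iota}/6)$, which is at most $N^{-2}$ for large $C_0$. A union bound over at most $K^2H$ cases gives failure probability at most $\zeta/C_0^2$.

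The three probabilities sum to at most $\zeta/4$ for large $C_0$. ∎

### Proof of Lemma 5

*The function class.* Fix a layer $h$, and let $|v|_h=\max_{z\in\mathcal Z_h}|\phi(z)^\top v|$. For a block $I$ of episodes within an epoch,

$$\frac1{|I|}\sum_{t\in I}Q_{t,i}^j=\chi\Big(\frac1{|I|}\sum_{t\in I}\ell_t+\bar w_I+2-b^j\Big),$$

where $\bar w_I\in\mathcal W$ is the average of the $w_{t,i}$ over $I$. The losses are deterministic. Hence the restriction of $V_{k,i}^j$ to $\mathcal S_h$ is given by a fixed formula in

- the integers $k_0$, $k$ and $i$;
- the vectors $\omega_h^1,\dots,\omega_h^n$ and the single vector $\xi_h^j$;
- the layer-$h$ vectors of $w_{k,i}$ and of at most $\log_2(2K)$ averages $\bar w_I$.

These are $O(\kappa)$ vectors in $\mathbb R^d$. Let $\mathcal V_h$ be the set of all outputs of this formula when the Gaussian vectors range over $\{v:|v|_h\le2\sqrt\iota\beta B\}$ and the others obey the constraints of $\mathcal W$. This class is deterministic, and its members take values in $[0,3H]$. Since $e(z)\le\beta B$, under (a) it contains every $V^j_{k,i}$ restricted to $\mathcal S_h$. Put $\mathcal V_{H+1}=\{0\}$.

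*Its covering number.* Move each vector by at most $\nu$ in the seminorm $|\cdot|_h$. Then $\hat e$ and $\chi$ move by at most $2\nu$, and $b^j$ by at most $5\nu$. So $m^{w,j}$ and each block average above move by at most $12H\nu$.

The matrices in dyadic share are nonnegative. Its unnormalized weights therefore change by a factor within $\exp(\pm12\eta T\nu)$, with or without the final factor $\exp(-\eta m^{w,j})$. It follows that $U^{w,j}$ moves by at most $24T\nu$. Also, $\pi^j$ changes by a factor within $\exp(\pm24T\nu)$, and hence by at most $24T\nu$ in total variation. Altogether $V^j$ moves by at most $50T\nu$.

Any subset of a seminorm ball of radius $r$ in $\mathbb R^d$ contains a $\nu$-net of size at most $(1+2r/\nu)^d$. Taking $\nu=1/(50TK)$ gives a $1/K$-net of $\mathcal V_h$ in the supremum norm, of log-size $O(d\kappa(\kappa+\log C_1))$.

*Concentration.* For $f\in\mathcal V_{h+1}$, put $\epsilon_t(f)=f(s_{t,h+1})-[\mathbb Pf](z_{t,h})$. Then

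$$\Lambda_h\big(\hat\mu_h[f]-\mu_h^*[f]\big)=\sum_{t<k_0}\phi(z_{t,h})\epsilon_t(f)-B^{-2}\mu_h^*[f].$$

The last term has $\Lambda_h^{-1}$-norm at most $3H$. For fixed $f$, the noise is conditionally centered and $(3H/2)$-sub-Gaussian. By Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011), with probability at least $1-\zeta'$, for all $k$,

$$\Big\|\sum_{t<k}\phi(z_{t,h})\epsilon_t(f)\Big\|^2_{\Lambda_{k,h}^{-1}}\le\frac92H^2\Big(\frac d2\log(1+KB^2)+\log\frac1{\zeta'}\Big).\tag{10}$$

Take a union bound over the layers and their nets, with total failure probability $\zeta/4$. Passing from a net point to a general $f$ changes the norm by at most $2$, because $\|\phi(z_{t,h})\|_{\Lambda_{k,h}^{-1}}\le1$ for $t<k$. Thus, in all epochs and for all $f\in\mathcal V_{h+1}$,

$$\|\hat\mu_h[f]-\mu^*_h[f]\|_{\Lambda_h}=O\big(H\sqrt{d\kappa(\kappa+\log C_1)}\big).$$

This is at most $\beta/2$ for large $C_1$. ∎

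### Proof of Lemma 6

Fix an epoch and a layer $h$, and define

$$\psi^j(q)=\beta\|\bar\phi_h(q)\|_{\Lambda_h^{-1}}-\bar\phi_h(q)^\top\xi_h^j/\sqrt\iota.$$

Only pairs with $e(z)\le2\tau$ enter $\bar\phi_h$. By (a), $\psi^j$ is therefore $6\tau$-Lipschitz in the $\ell_1$ norm on layer $h$.

At the first episode of the epoch, use (c) to select a label with $\psi^j(q_k^c)\le0$. Keep it until layer $h$ of $q_k^c$ is more than $1/\iota$ away from its value at the last selection, and then select again in the same way. This ensures $\psi^{j_{k,h}}(q_k^c)\le6\tau/\iota$ throughout. Each reselection uses more than $1/\iota$ of the path length in that layer, so $J\le\iota\bar P_K$.

Now fix $k$, $i$ and $h$. Both $\mathbb P_{k+1}$ and $\mathbb P$ lie in $\mathcal P_{k,h}$. Hence $[(\mathbb P_{k+1}-\mathbb P)V_{k,i}^{j_{k,h+1}}](z)=\phi(z)^\top v$ on $\mathcal Z_h$, for some $v$ with $\|v\|_{\Lambda_h}\le\beta$. This quantity is at most $\min\{e(z),3H\}$. Pairs with $\chi(z)=0$ contribute nothing to $\mathrm{Err}_{k,i}$. The others fall into three groups.

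- *Pairs with $e(z)\le2\tau$.* By (a), $|\phi(z)^\top\xi_h^j|/\sqrt\iota\le4\tau\le2$, so $b^j(z)\ge\phi(z)^\top\xi_h^j/\sqrt\iota$. By Cauchy–Schwarz, these pairs together contribute at most $\psi^{j_{k,h}}(q_k^c)\le6\tau/\iota$.
- *Pairs with $2\tau<e(z)\le\hat e(z)$.* Since $\chi(z)>0$, we have $\hat e(z)<2$. Thus $e(z)\le\min\{2,2(\hat e(z)-\tau)\}\le b^j(z)$, and the contribution is nonpositive.
- *The remaining pairs.* These have $\hat e(z)<e(z)$. By (b), they contribute at most $3H$ over all episodes and layers.

Summing over $k$ and $h$ proves the lemma. ∎

### Proof of Lemma 7

Each new epoch at least doubles $\prod_h\det(B^2\Lambda_h)$, and this product lies between $1$ and $(1+KB^2)^{dH}$. This bounds $M$.

Within an epoch, $\Lambda_h\preceq\Lambda_{k,h}$ and the ratio of their determinants is at most $2$. Hence $\Lambda_{k,h}\preceq2\Lambda_h$. Let $\sigma_{k,h}=\min\{1,\|\phi(z_{k,h})\|_{\Lambda_h^{-1}}\}$. The elliptical potential lemma (Abbasi-Yadkori, Pál, and Szepesvári 2011, Lemma 11) gives

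$$\sum_k\sigma_{k,h}^2\le2\sum_k\min\big\{1,\|\phi(z_{k,h})\|^2_{\Lambda_{k,h}^{-1}}\big\}\le4d\log(1+KB^2).\tag{11}$$

By (a), $\hat e\le4\sqrt\iota\,e$. The inequality $(x-t)_+\le x^2/(4t)$ then yields $\bar b\le2e+8\iota e^2/\tau$ and $1-\chi\le(\hat e-1)_+\le4\iota e^2$. Since also $\mathrm{cost}\le3H$,

$$\mathrm{cost}(z_{k,h})\le2\beta\sigma_{k,h}+\iota\beta^2\sigma_{k,h}^2\,(8/\tau+12H).$$

Sum over $k$ and $h$, using (11) and Cauchy–Schwarz. ∎

### Proof of Theorem 2

The events of Theorem 1 and of Lemmas 4 and 5 hold together with probability at least $1-\zeta$. Use the labels from Lemma 6. By Lemmas 6 and 7 and the choice of $\tau$, the first two terms of Theorem 1 sum to

$$O\big(\beta H\sqrt{d\kappa K}+\iota\beta^2dH^2\kappa\big)=O\big(\kappa^{3/2}dH^2\sqrt K+\iota\kappa^3d^2H^4\big).$$

Since $\Gamma=O(\kappa\iota)$, $M=O(dH\kappa)$ and $J\le\iota\bar P_K$, the third term is

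$$O\big(\kappa\sqrt{\iota dH^3K}+\iota\sqrt{\kappa T\bar P_K}\big).$$

The last term is $O(H^2\sqrt{d\iota K})$. Adding these bounds proves the theorem. ∎

### Proof of Theorem 3

Keep the epochs and confidence sets of Algorithm 2, but replace $\beta$ in layer $h$ by $\beta_h=C_1H\sqrt{(d+|\mathcal S_{h+1}|)\kappa}$. Use a single label, with $\chi=\mathbf 1\{e\le2\}$ and $b^1=\min\{2,e\}$.

Apply (10) to the $2^{|\mathcal S_{h+1}|}$ vertices of the cube $[0,3H]^{\mathcal S_{h+1}}$, for each $h$. By convexity, with probability at least $1-\zeta/4$, we have $\|\hat\mu_h[f]-\mu^*_h[f]\|_{\Lambda_h}\le\beta_h/2$ on the whole cube, in all epochs and layers. So the confidence sets contain $\mathbb P$ however the losses are chosen.

Wherever $\chi(z)=1$, the prediction error of $\mathbb P_{k+1}$ on $V^1_{k,i}$ is at most $e(z)=b^1(z)$. Hence $\mathrm{Err}_{k,i}(\mathbb P_{k+1})\le0$ for all compared policies, and $J=0$.

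Finally, $\mathrm{cost}(z_{k,h})\le\beta_h\sigma_{k,h}+H\beta_h^2\sigma_{k,h}^2$. By (11) and Cauchy–Schwarz, these costs sum to $O(\kappa\sqrt{d_\star K}+\kappa^2d_\star)$. The claim follows from Theorem 1 and $M=O(dH\kappa)$. ∎
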